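# MINIMAX ESTIMATION OF COMPOSITE SHARP CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

*A regression function, observed in Gaussian noise, has a cusp of order $\alpha>1/2$ on a background of Hölder smoothness $s>\alpha$. The cusp is an unknown superposition of powers, of bounded total weight. Their exponents lie in a known compact set $E$ of complex numbers, and those with real part close to the leading exponent $\alpha$ are real. We show that the exponent in Raimondo's rate $n^{-1/(2\alpha+1)}$ for locating the cusp can be improved for each $E$, but by no amount that is uniform in $E$. We determine the minimax exponent for every such $E$ when $\alpha\le 3/2$, and for every $\alpha>1/2$ when $E$ is a real interval or a subset of $[\alpha,\alpha+1]$. It is half the smallest exit probability of a planar Brownian motion which is killed on $E$ and may be restarted on $E-1$. In these cases the exponent known for a cusp of given shape is retained if and only if the exponents with real part below $s$ form a set of logarithmic capacity zero.*

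*Key words and phrases.* Change point, cusp, minimax estimation, nonparametric regression, obstacle problem, Mellin transform.

## 1. Introduction

Suppose that $f$ is observed with Gaussian noise at the points $i/n$ and is smooth except at one point $\theta$, where it has a singularity of order $\alpha$. Korostelev (1987) found the rate $n^{-1}$ for locating a jump. Müller (1992) studied jumps in derivatives, and Wang (1995) cusps of order less than one. Raimondo (1998) treated all orders together, through a lower bound on the symmetric differences at $\theta$, and gave $n^{-1/(2\alpha+1)}$ as the minimax rate.

For $\alpha<1/2$ this rate cannot be beaten even if $f$ is known up to translation; see Ibragimov and Khas'minskii (1981) and Dachian, Kordzakhia, Kutoyants and Novikov (2017). For $\alpha>1/2$ it can. Following Neumann (1997), Goldenshluger, Tsybakov and Zeevi (2006) obtained, in a convolution model, an optimal rate which in our notation is

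$$n^{-(s-\alpha+1)/(2s+1)}.\tag{1}$$

Here $s$ is the smoothness of what remains of $f$ once the singular term is removed. They point out that Raimondo's lower bound therefore fails for a jump in an otherwise Lipschitz derivative. See also Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) and Cheng and Raimondo (2008).

The rate (1) concerns a singularity whose shape is known up to a factor. Raimondo's condition fixes only the order, and his first test signal already contains two different powers. Unknown corrections to a leading power, with real or complex exponents, are also common in models of critical phenomena [Sornette (1998)]. We ask how much of the improvement survives when the cusp is a superposition of powers $|x-\theta|^\beta$, with $\beta$ in a compact set $E$ as in Definition 2.1.

The answer is as follows when $1/2<\alpha\le3/2$, which includes kinks, and in the further cases listed in Theorem 2.5. Start a planar Brownian motion at $\alpha-1$ in the strip $-1/2<\Re z<s$, and kill it on $E$. Choose a compact part of $(E-1)\setminus\{\alpha-1\}$, and send the motion back to its starting point whenever it meets that part. Let $p$ be the infimum, over these choices, of the probability of leaving the strip on the left. Then the minimax rate is

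$$n^{-p/2+o(1)}.$$

The two known exponents are the extreme cases. That of (1) is attained when the motion does not see $E$, and Raimondo's is the infimum over all $E$.

Power laws given by exit probabilities, that is, by harmonic measures, are classical in analytic continuation; see Trefethen (2020). Brown and Grabovsky (2024) found an arcsine exponent for extrapolating positive sums of exponentials, of the same form as the limit in Example 5.1. A location parameter brings in a new effect. Moving the cusp differentiates all the powers, so their unknown weights reappear on $E-1$, where they can mask the displacement of the leading term. This is the origin of the restart. Example 5.3 shows that it can make the minimax exponent strictly smaller than the harmonic measure predicts.

Several of our tools are borrowed. Refining a rough estimate goes back to Korostelev (1987) and Raimondo (1998), and locating the zero of a test function to Goldenshluger, Tsybakov and Zeevi (2006). Blaschke products are standard in Müntz approximation [Borwein and Erdélyi (1995)]. Our lower bound uses convex duality in the spirit of Donoho and Liu (1991), which Polyanskiy and Wu (2019) combined with complex analysis. Restart problems occur in the theory of the Gittins index [Katehakis and Veinott (1987)].

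*Summary.* Section 2 states the problem and the main results. Section 3 constructs a test function for composite cusps. Section 4 gives the estimator and the lower bounds, and Section 5 contains examples. Proofs are in the Appendix.

## 2. The composite change point problem

Throughout, $1/2<\alpha<s<\infty$ and

$$N=[\alpha],\qquad a=\alpha+\tfrac12,\qquad z_0=\alpha-1 .$$

We write $\|g\|_s$ for the Hölder norm of order $s$ on $[0,1]$. For integer $s$ it controls the Lipschitz constant of $g^{(s-1)}$. We fix constants $K>0$, $L\ge4K$, $0<\theta_-<\theta_+<1$ and $0<h_0\le\frac12\min(\theta_-,1-\theta_+)$.

**DEFINITION 2.1.** An *exponent set* is a compact set $E\subset\{\alpha\le\Re z\le s\}$ which contains $\alpha$, is invariant under conjugation, and is such that, for some $r\in(0,1)$, all its points with $\Re z\le\alpha+r$ are real.

The last condition says that oscillating terms are of strictly higher order than the leading one.

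**DEFINITION 2.2.** The class $\mathcal F(E)$ consists of the functions $f(x)=g(x)+\Phi(x-\theta)$ on $[0,1]$ with the following properties.

(i) $\theta\in[\theta_-,\theta_+]$ and $\|g\|_s\le L$.

(ii) There are complex measures $\mu_+,\mu_-$ on $E$, each of total variation at most $L$, such that

$$\Phi(x)=\Re\int x_+^\beta\,\mu_+(d\beta)+\Re\int(-x)_+^\beta\,\mu_-(d\beta).$$

(iii) Raimondo's cusp condition holds uniformly:

$$|f^{(N)}(\theta+h)-f^{(N)}(\theta-h)|\ge K(2h)^{\alpha-N},\qquad 0<h\le h_0.\tag{2}$$

Since $f$ has smoothness $s$ near every other point, (2) determines $\theta=\theta(f)$.

**DEFINITION 2.3.** We observe $Y_i=f(i/n)+\mathcal E_i$, $i=1,\dots,n$, where $f\in\mathcal F(E)$ and the $\mathcal E_i$ are independent standard Gaussian variables. A sequence $r_n$ is an *upper rate* if some estimator satisfies

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f}\mathbb P_f(|\hat\theta_n-\theta|\ge Cr_n)=0.$$

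It is a *lower rate* if, for some $c>0$,

$$\liminf_{n\to\infty}\inf_{\hat\theta_n}\sup_f\mathbb P_f(|\hat\theta_n-\theta|\ge cr_n)>0.$$

We call $\rho$ the *minimax exponent* if, for every $\varepsilon>0$, $n^{-\rho+\varepsilon}$ is an upper rate and $n^{-\rho-\varepsilon}$ is a lower rate.

Put

$$\Sigma=\{z:-\tfrac12<\Re z<s\},\qquad \ell(z)=\frac{s-\Re z}{s+1/2}.$$

**DEFINITION 2.4.** The *index* $p(E)$ is the supremum of $u(z_0)$ over the subharmonic functions $u$ on $\Sigma$ such that

$$u\le\ell\ \text{ on }\Sigma,\qquad u\le0\ \text{ on }E\cap\Sigma,\qquad u\le u(z_0)\ \text{ on }E-1.\tag{3}$$

Let $W$ be planar Brownian motion. For a compact set $S$, let $\omega_S(z)$ be the probability that $W$, started at $z$, leaves $\Sigma$ on the left without having met $S$. Thus $\omega_\emptyset=\ell$.

For $W$ started at $z_0$, let $\tau$ be the first time at which it meets $E\cup\partial\Sigma$. Let $\mathcal L$ be the event that $\Re W_\tau=-1/2$, and let $\mathcal A_F$ be the event that $W$ does not meet $F$ before time $\tau$.

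**THEOREM 2.5.** *Let $1/2<\alpha<s$ and let $E$ be an exponent set. Assume one of the following conditions.*

*(A) $p(E)>1/2$. This holds for every $E$ if $\alpha\le3/2$.*

*(B) $E$ is real and $(E-1)\cap[\alpha,\infty)\subset E$. This holds if $E$ is a real interval or if $E\subset[\alpha,\alpha+1]$.*

*Then the minimax exponent for $\mathcal F(E)$ is $p(E)/2$, and*

$$p(E)=\inf\big\{\mathbb P(\mathcal L\mid\mathcal A_F):\ F\subset(E-1)\setminus\{z_0\}\text{ compact}\big\}.\tag{4}$$

*Under (B), $p(E)=\omega_E(z_0)$.*

Restarting $W$ at each visit to $F$ amounts to conditioning on $\mathcal A_F$, so (4) is the quantity described in the Introduction.

**THEOREM 2.6.** *Let $1/2<\alpha<s$.*

*(i) For every exponent set $E$ there is $\varepsilon>0$ such that $n^{-1/(2\alpha+1)-\varepsilon}$ is an upper rate for $\mathcal F(E)$.*

*(ii) For every $\varepsilon>0$ there is an exponent set $E$ such that $n^{-1/(2\alpha+1)-\varepsilon}$ is a lower rate for $\mathcal F(E)$.*

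**REMARK 2.7.** Raimondo takes $s\le[\alpha]+1$. In that range every real exponent set satisfies (B). The lower bounds below use only cusps that are finite sums of powers. The upper bounds use only that the errors are independent and centred, with bounded variance.

**REMARK 2.8.** We determine exponents, and not factors of order $n^{o(1)}$. The estimator depends on the class. If $\alpha>3/2$ and neither (A) nor (B) holds, we have only the bounds of Theorems 4.1 and 4.2, and we do not claim that they match.

## 3. Testing for a composite cusp

We seek analyzing functions that almost annihilate smooth functions and all the powers $x^\beta$, $\beta\in E$, and yet respond to $x^{\alpha-1}$. We specify them through the zeros of their Mellin transforms, which act as vanishing moments of complex order.

Put $\lambda=\pi/(2s+1)$ and, for $w\in\Sigma$,

$$b_w(z)=\frac{\sin\lambda(w-z)}{\sin\lambda(\bar w+z+1)},\qquad \Gamma(z,w)=\log|b_w(z)|.$$

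The function $b_w$ is analytic on $\bar\Sigma$ and has modulus one on $\partial\Sigma$. The Green function of $\Sigma$ is $-\Gamma$. We consider functions

$$u(z)=\ell(z)+\int\Gamma(z,w)\,\nu(dw),\tag{5}$$

where $\nu$ is a positive measure, invariant under conjugation and carried by a bounded subset of $\Sigma\cap\{\Re w\ge z_0+\delta\}$ for some $\delta>0$. We write $u'$ for the derivative along the real axis.

**DEFINITION 3.1.** A function of the form (5) is a *test potential* of value $t=u(z_0)$ if:

(a) $t>1/a$, and $u\le0$ on $E$;

(b) $u'(z_0)<0$, and $u<t$ on $(E-1)\setminus\{z_0\}$;

(c) $u<kt$ on $E-k$ for every integer $k$ with $2\le k<a$.

A test potential satisfies (3), so $t\le p(E)$. The next lemma shows that, if $z_0$ lies in the left half of the strip, the points of $E-1$ near $z_0$ impose no constraint.

**LEMMA 3.2.** *Suppose that $\ell(z_0)>1/2$. Decrease $r$ so that $\ell(z_0+r)>1/2$, and put $A=(E-1)\cap\{\Re z\ge z_0+r\}$. Let $u$ be subharmonic on $\Sigma$, with $u\le\ell$, $u\le0$ on $E\cap\Sigma$ and $u\le c$ on $A$, where $c\ge0$.*

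*Then some $\tilde u$ of the form (5) satisfies the same three bounds, together with $\tilde u(z_0)\ge u(z_0)$ and $\tilde u'<0$ on $[z_0,z_0+r)$. In particular, if $u(z_0)\ge c$, then $p(E)\ge u(z_0)$.*

**PROPOSITION 3.3.** *(i) Every exponent set has a test potential. Hence $p(E)>1/a$.*

*(ii) Under (A) there are test potentials with values arbitrarily close to $p(E)$.*

*(iii) Under (B) there are test potentials with values arbitrarily close to $\omega_E(z_0)$.*

A test potential yields a test function which is asymptotically linear near $\theta$ and changes sign there.

**PROPOSITION 3.4.** *Suppose that there is a test potential of value $t$, and let $t_0<t$ be close enough to $t$. Then there are an integer $m\ge1$, numbers $t_1\in(t_0,1)$ and $c>0$, and real functions $\Psi_j$, $j\ge1$, supported in $[-h_0,h_0]$ and bounded in $L^2$, with the following property. Put*

$$\Delta_j=e^{-mjt_0},\qquad D_j(\vartheta)=\int\Psi_j(x-\vartheta)f(x)\,dx .$$

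*As $j\to\infty$, uniformly over $f\in\mathcal F(E)$ and $|\vartheta-\theta|\le3\Delta_{j-1}$,*

$$D_j(\vartheta)=\gamma_j\{\vartheta-\theta+o(\Delta_j)\},\qquad |\gamma_j|\ge c\,e^{-mj(1-t_1)},\tag{6}$$

*where $\gamma_j=\gamma_j(f)$ does not depend on $\vartheta$.*

## 4. The effect of noise

### 4.1. Estimator and upper bound

The empirical test function is

$$\hat D_j(\vartheta)=\sum_{i=1}^nY_i\int_{(i-1)/n}^{i/n}\Psi_j(x-\vartheta)\,dx.$$

Let $j_0$ be a large constant and let $J=[(\log n)/(2m)]$.

STEP 1 (Rough location). Fix a sufficiently fine finite net of $\mathcal F(E)$ in the supremum norm. Let $\hat f$ be the least squares estimator over the net, and put $\hat\theta_{j_0}=\theta(\hat f)$.

STEP 2 (Successive refinement). For $j=j_0+1,\dots,J$, let $\hat\theta_j$ minimize $|\hat D_j|$ over the points of $\Delta_j\mathbb Z$ within distance $2\Delta_{j-1}$ of $\hat\theta_{j-1}$. Put $\theta_n^*=\hat\theta_J$.

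**THEOREM 4.1.** *In the setting of Proposition 3.4 there is $C$ such that*

$$\lim_{n\to\infty}\sup_{f\in\mathcal F(E)}\mathbb P_f\big(|\theta_n^*-\theta|>Cn^{-t_0/2}\big)=0.$$

### 4.2. Lower bounds

We look for two signals with distant change points that are within $n^{-1/2}$ of each other in $L^2$. If there were none, a linear functional would separate two convex sets of signals. Its Mellin transform would then produce a subharmonic function that is too large at $z_0$.

**THEOREM 4.2.** *Let $1/2<\alpha<s$ and let $E$ be any exponent set. Then $n^{-t/2}$ is a lower rate for $\mathcal F(E)$ if either*

*(i) $t>\omega_E(z_0)$, or*

*(ii) $t>\max\{p(E),1/2\}$.*

## 5. Examples

**EXAMPLE 5.1 (All real corrections).** Let $E=[\alpha,s]$. The map

$$z\mapsto\frac{\sin\lambda(z+1/2)}{\sin\lambda(\alpha+1/2)}$$

sends $\Sigma\setminus E$ conformally onto the right half-plane minus $[1,\infty)$, and sends the left side of $\Sigma$ to the imaginary axis. In the image, that axis has harmonic measure $(2/\pi)\Re\arccos(\cdot)$. By Theorem 2.5, for every $\alpha>1/2$ the minimax exponent is

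$$\frac1\pi\arccos\frac{\sin\dfrac{\pi(2\alpha-1)}{2(2s+1)}}{\sin\dfrac{\pi(2\alpha+1)}{2(2s+1)}}.$$

As $s\to\infty$ the domains increase, and the exponent increases to

$$\frac2\pi\arcsin\frac1{\sqrt{2\alpha+1}}<\frac12 .$$

So no smoothness of the background brings the exponent close to $1/2$, in contrast with (1). For a kink, $\alpha=1$, the exponents are as follows.

| | $s=2$ | $s=3$ | $s\to\infty$ |
|---|---|---|---|
| $E=\{1\}$, as in (1) | 0.400 | 0.429 | 0.500 |
| $E=[1,s]$ | 0.375 | 0.384 | 0.392 |
| Infimum over $E$ | 0.333 | 0.333 | 0.333 |

**EXAMPLE 5.2 (Thin sets).** Assume (A) or (B). The exponent in (1) equals $\ell(z_0)/2$. *It is the minimax exponent if and only if $E\cap\Sigma$ has logarithmic capacity zero.*

Indeed, if the capacity is positive, then with positive probability $W$ meets $E$ and afterwards leaves $\Sigma$ on the left. Hence $p(E)\le\omega_E(z_0)<\ell(z_0)$.

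If the capacity is zero, $W$ almost surely avoids $E\cap\Sigma$, so $\mathbb P(\mathcal L)=\ell(z_0)$. Since $\ell\le\ell(z_0)$ on $E-1$, the strong Markov property gives $\mathbb P(\mathcal L\cap\mathcal A_F^c)\le\ell(z_0)\mathbb P(\mathcal A_F^c)$. Every conditional probability in (4) is then at least $\ell(z_0)$.

Thus countably many corrections leave the exponent unchanged, whereas a middle-thirds Cantor set of corrections lowers it.

**EXAMPLE 5.3 (The restart matters).** *For all $1/2<\alpha\le3/2$ and $s>\alpha$, there is an exponent set whose minimax exponent is strictly less than $\omega_E(z_0)/2$.*

Let $I=[\alpha,s]$. Since $\omega_I(z_0)<\ell(z_0)$, we can choose $\beta$ with $\alpha<\beta<\min(s,\alpha+1)$ and $\ell(\beta-1)>\omega_I(z_0)$. As $R\to\infty$, $\omega_I(\beta-1+iR)\to\ell(\beta-1)$. Fix $R>1$ such that $\omega_I(\beta-1+iR)>\omega_I(z_0)$.

Let $E$ be the union of $I$ and the closed discs of radius $\eta$ about $\beta\pm iR$. Let $F$ be the closed disc of radius $\eta$ about $\beta-1+iR$. Brownian motion does not hit points, so $\omega_E\to\omega_I$ as $\eta\to0$, locally uniformly in $-1/2<\Re z<\alpha$. For small $\eta$ we therefore have $\omega_E>\omega_E(z_0)$ on $F$. The event $\mathcal A_F^c$ has positive probability, and the strong Markov property gives $\mathbb P(\mathcal L\mid\mathcal A_F^c)>\mathbb P(\mathcal L)$. Hence

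$$p(E)\le\mathbb P(\mathcal L\mid\mathcal A_F)<\omega_E(z_0).$$

The same argument applies to the real set $[\alpha,\alpha+1]\cup[\beta,\beta+\eta]$ with $F=[\beta-1,\beta-1+\eta]$, if we take first $\beta$ large, then $s$ large, and then $\eta$ small.

**EXAMPLE 5.4 (Log-periodic corrections).** Let $E=\{\alpha\}\cup\{\beta+iy:|y|\le R\}$ with $\alpha<\beta<s$. The corrections are then superpositions of terms $|x|^\beta\cos(y\log|x|+\varphi)$. As $R\to\infty$, $\omega_E(z_0)$ tends to the probability of reaching $\Re z=-1/2$ before $\Re z=\beta$, which is

$$\frac{\beta-\alpha+1}{\beta+1/2}.$$

This tends to $2/(2\alpha+1)$ as $\beta\downarrow\alpha$. Theorem 4.2(i) now gives Theorem 2.6(ii).

## APPENDIX

The letters $c,C$ denote positive constants that do not depend on $f$, $j$ or $n$.

We use three classical facts; see Armitage and Gardiner (2001) and Doob (1984). Let $v$ be bounded, nonnegative and superharmonic on $\Sigma$, and let $S$ be compact. Let $\zeta$ be the exit time of $W$ from $\Sigma$, let $\sigma=\inf\{t>0:W_t\in S\}$, and put $v^S(z)=\mathbb E_z[v(W_\sigma);\sigma<\zeta]$.

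(P1) *Riesz representation.* If $v$ tends to zero at every point of $\partial\Sigma$, then $v=-\int\Gamma(\cdot,w)\nu(dw)$. Here $\nu$ is a positive Radon measure which vanishes on open sets where $v$ is harmonic.

(P2) *Balayage.* The function $v^S$ is superharmonic, is harmonic off $S$, and satisfies $v^S\le v$. If $S$ is a rectangle or a finite union of nondegenerate segments, then $v^S=v$ on $S\cap\Sigma$.

(P3) *Domination.* If $v$ is as in (P1) and is harmonic off $S$, then $v^S=v$ off $S$.

Suppose that $u$ is subharmonic and $0\le u\le\ell$. Optional stopping for $\ell(W)$ gives

$$\ell(z)-(\ell-u)^S(z)=\omega_S(z)+\mathbb E_z[u(W_\sigma);\sigma<\zeta],\qquad z\notin S.\tag{7}$$

By (P2), the right side is at least $u(z)$. Applying this to positive parts, with $S=E$, we find that

$$u\le\omega_E\quad\text{for every subharmonic }u\le\ell\text{ with }u\le0\text{ on }E\cap\Sigma.\tag{8}$$

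We also use the subharmonic function $u_0(z)=(\alpha-\Re z)_+/a$. It satisfies (3), and $u_0(z_0)=1/a$. On $\{\Re z\ge z_0+r\}$ it is at most $u_0(z_0)-r/a$.

**LEMMA A.1.** *(i) Let $w\in\Sigma$ and $-1/2<x<\Re w$. If $w$ is real, or if $\ell(x)\ge1/2$, then $\partial_x\Gamma(x,w)<0$.*

*(ii) If $S\subset\{\Re z\ge\alpha\}$ is compact, then $\omega_S(\alpha-d)/d$ is strictly decreasing in $d\in(0,a)$ and exceeds $1/a$.*

*(iii) Uniformly over $\beta\in E$ and $0<|d|\le1/4$,*

$$\Big\|(x+d)_+^\beta-\sum_{0\le k<a}\binom\beta k d^kx_+^{\beta-k}\Big\|_{L^2[-1,1]}\le C|d|^a\sqrt{\log(1/|d|)}.$$

PROOF. (i) Put $\varphi=2\lambda(x+\frac12)$, $\chi=2\lambda(\Re w+\frac12)$ and $\kappa=\cosh(2\lambda\Im w)$. Then $0<\varphi<\chi<\pi$ and

$$|b_w(x)|^2=\frac{\kappa-\cos(\chi-\varphi)}{\kappa-\cos(\chi+\varphi)}.$$

The derivative in $\varphi$ has the sign of $\cos\chi-\kappa\cos\varphi$. This is negative if $\kappa=1$ or $\varphi\le\pi/2$, which are the two cases stated.

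(ii) The strong Markov property and the Poisson kernel of the strip $-1/2<\Re z<\alpha$ give

$$\omega_S(\alpha-d)=\frac da+\frac1{2a}\int_{\mathbb R}\frac{\sin(\pi d/a)}{\cosh(\pi y/a)-\cos(\pi d/a)}\,\omega_S(\alpha+iy)\,dy.$$

The kernel divided by $d$ is positive and strictly decreasing in $d$. Also $\omega_S(\alpha+iy)>0$ for large $|y|$.

(iii) On $|x|\le2|d|$ each term has norm at most $C|d|^a$, since $\alpha-k>-1/2$. On $|x|>2|d|$, Taylor's formula bounds the difference by $C|d|^l|x|^{\alpha-l}$, where $l$ is the least integer with $l\ge a$. The square of this bound has integral at most $C|d|^{2a}\log(1/|d|)$. $\square$

**PROOF OF LEMMA 3.2.** Replace $u(z)$ by $\max\{u(z),u(\bar z),0\}$, which preserves the three bounds. Choose a rectangle

$$Q=\{z_0+r\le\Re z\le s,\ |\Im z|\le R\}$$

containing $E\cup A$, and put $\tilde u=\ell-(\ell-u)^Q$. By (P2), $u\le\tilde u\le\ell$, and $\tilde u=u$ on $Q\cap\Sigma$.

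The function $(\ell-u)^Q$ tends to zero on the right side of $\Sigma$, because it is at most $\ell$. It tends to zero on the left side, because the probability of reaching $Q$ does. By (P1), $\tilde u$ has the form (5) with $\nu$ carried by $Q$. Lemma A.1(i) gives $\tilde u'<0$ on $[z_0,z_0+r)$.

This interval contains $(E-1)\setminus A$. Hence $\tilde u$ satisfies (3) if $u(z_0)\ge c$. $\square$

**PROOF OF PROPOSITION 3.3.** For the sets $S$ used below, (P1) and (P2) show that $\omega_S=\ell-\ell^S$ has the form (5), with $\nu$ carried by $S$, and vanishes on $S\cap\Sigma$.

(i) Let $S=\{\alpha\le\Re z\le s,\ |\Im z|\le R\}\supset E$, and put $u=\omega_S$ and $t=u(z_0)$. By Lemma A.1(ii), $t>1/a$ and $u(\alpha-k)<kt$ for $2\le k<a$.

As $R\to\infty$, $u$ decreases to $u_0$. The convergence is locally uniform in $\Sigma$ by Dini's theorem, and the derivatives converge locally uniformly in $\Re z<\alpha$, where $u$ is harmonic. So for large $R$ and $1\le k<a$, we have $u'<0$ on $[\alpha-k,\alpha-k+r]$. On the rest of $E-k$ we have $u\le(k-r)/a+o(1)<kt$. This proves (a), (b) and (c).

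(ii) Here $\ell(z_0)\ge p(E)>\max(1/2,1/a)$. Take $u$ satisfying (3) with $u(z_0)$ close to $p(E)$. For small $\eta>0$, the function $(1-\eta)u+\eta u_0$ still has a value close to $p(E)$ at $z_0$, and on $A$ it is smaller than that value by at least $\eta r/a$.

Lemma 3.2 gives a function $\tilde u$ of the form (5) which satisfies (a) and (b), with value $t>1/2$ close to $p(E)$. Property (c) holds because $\tilde u\le1<2t$.

(iii) Let $S$ be the set of real points within distance $\eta<1/2$ of $E$, and put $u=\omega_S$. By Lemma A.1(i), $u'<0$ on $(-1/2,\alpha-\eta)$. Also $u=0$ on $[\alpha-\eta,\alpha]\cup E$.

Condition (B) and induction give $E-k\subset E\cup[\alpha-k,\alpha)$. So for $1\le k<a$, the maximum of $u$ on $E-k$ is attained only at $\alpha-k$. This proves (b).

A compact path that avoids $E$ also avoids $S$ when $\eta$ is small. Hence $u(\alpha-k)\to\omega_E(\alpha-k)$ as $\eta\to0$. Lemma A.1(ii), applied to $E$, now gives (a) and (c) for small $\eta$. $\square$

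**PROOF OF PROPOSITION 3.4.** Let $u$ be the test potential. Choose $r_1\in(0,r)$ such that $u$ is harmonic near $[z_0,z_0+r_1]$ and $u'<0$ on this segment. Put $A_1=(E-1)\cap\{\Re z\ge z_0+r_1\}$.

Upper semicontinuous functions attain their maxima on compact sets. So, for $t_0<t$ close to $t$, the following strict inequalities hold with $u_1=u$ and $t_1=u_1(z_0)$:

$$u_1'<0\ \text{ on }[z_0,z_0+r_1],\qquad \max_{A_1}u_1<t_1,\tag{9}$$

$$0<t_1-t_0,\qquad 1-at_0<t_1-t_0,\qquad \max_{E-k}u_1-kt_0<t_1-t_0.\tag{10}$$

The last inequality is for $k=0$ and for $2\le k<a$.

*Choice of the zeros.* We modify $\nu$ twice, keeping (9) and (10).

First restrict $\nu$ to $\{\Re w\le s-\eta\}$. This gives a finite measure with compact support in $\Sigma$. The corresponding functions (5) are upper semicontinuous on $\bar\Sigma$ and decrease to $u$ as $\eta\downarrow0$. Their maxima on compact sets therefore converge.

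Next approximate the restricted measure weakly by measures $m^{-1}\sum_l\delta_{w_l}$, invariant under conjugation and carried by its support. Since $\Gamma$ is jointly upper semicontinuous, the upper limit of the maxima of the approximating functions on a compact set is at most the maximum of the function approximated.

In both steps the functions converge, with their derivatives, near $[z_0,z_0+r_1]$. We thus obtain $m$ and finitely many $w_l$ such that (9) and (10) hold for

$$u_1=\ell+m^{-1}\sum_l\Gamma(\cdot,w_l),\qquad t_1=u_1(z_0)\le\ell(z_0)<1.$$

Define

$$B(z)=\exp\Big(-m\frac{z+1/2}{s+1/2}\Big)\prod_lb_{w_l}(z).$$

Then $|B|=e^{m(u_1-1)}$. Both $B$ and $B'$ are bounded on $\bar\Sigma$. The function $B$ is real on the real axis and positive on $[z_0,z_0+r_1]$.

*The analyzing functions.* Let $q(z)=e^{z^2}\prod_k(z-k)$, where $k$ runs over the integers in $[0,s)$ with the same parity as $N$. Since $z_0\in[N-1,N)$, we have $q(z_0)\ne0$. Put $T=mj$, $G_j=qB^j$ and

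$$\psi_j(x)=\frac1{2\pi i}\int_{\Re z=b}G_j(z)x^{-z-1}dz,\qquad x>0.$$

This function is real, and by Cauchy's theorem it does not depend on $b\in[-1/2,s]$.

The function $\xi\mapsto\psi_j(e^\xi)e^{(b+1)\xi}$ is a constant multiple of the Fourier transform of $y\mapsto G_j(b+iy)$. Fourier inversion gives $\int_0^\infty\psi_j(x)x^zdx=G_j(z)$ on $\bar\Sigma$. Plancherel's formula with $b=-1/2$ gives $\|\psi_j\|_2\le C$. With $b=s$, the Cauchy–Schwarz inequality and Plancherel's formula give

$$\int_0^\infty|\psi_j(x)|x^sdx\le C\big(\|G_j(s+i\,\cdot)\|_2+\|G_j'(s+i\,\cdot)\|_2\big)\le CTe^{-T}.\tag{11}$$

Consequently, uniformly in $z\in\bar\Sigma$,

$$\int_0^{h_0}\psi_j(x)x^zdx=G_j(z)+O(Te^{-T}).\tag{12}$$

Put $\Psi_j(x)=\psi_j(x)$ and $\Psi_j(-x)=(-1)^N\psi_j(x)$ for $0<x\le h_0$, and $\Psi_j=0$ elsewhere. We compare all error terms with

$$e_j=\Delta_jB(z_0)^j=e^{T(t_1-t_0-1)}.$$

By (10), $Te^{-T}=o(e_j)$.

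*The background.* Expand $g$ at $\vartheta$ as a polynomial of degree less than $s$ plus $O(|x-\vartheta|^s)$. Monomials whose degree has the other parity from $N$ integrate to zero against $\Psi_j$. The remaining monomials contribute $O(Te^{-T})$, by (12) and the zeros of $q$. So does the remainder, by (11). Thus $g$ contributes $o(e_j)$ to $D_j(\vartheta)$.

*The cusp.* Put $d=\vartheta-\theta=O(\Delta_j)$. By Lemma A.1(iii) and its mirror image,

$$\int\Psi_j(x)\Phi(x+d)\,dx=\sum_{0\le k<a}\frac{d^k}{k!}\int\Psi_j\Phi^{(k)}+O(\sqrt T\,e^{-at_0T}).$$

Write $(\beta)_k=\beta(\beta-1)\cdots(\beta-k+1)$. By (12),

$$\int\Psi_j\Phi^{(k)}=\Re\int(\beta)_k\,G_j(\beta-k)\,\{\mu_++(-1)^{N+k}\mu_-\}(d\beta)+O(Te^{-T}).\tag{13}$$

By (10), the remainder and all terms with $k\neq1$ are $o(e_j)$. Hence $D_j(\vartheta)=\gamma_jd+o(e_j)$, where $\gamma_j=\int\Psi_j\Phi'$. To prove (6), it remains to show that $|\gamma_j|\ge cB(z_0)^j$ for large $j$.

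*The slope.* Put $\mu=\mu_+-(-1)^N\mu_-$. The contribution of $g$ to the difference in (2) is $O(h^{\min(s-N,1)})=o(h^{\alpha-N})$. So for all small $h$, uniformly in $f$,

$$\Big|\Re\int(\beta)_N\,h^{\beta-\alpha}\mu(d\beta)\Big|\ge K/2.\tag{14}$$

Let $\kappa=-B'(z_0)/B(z_0)$, which is positive by (9), and let $h_j=e^{-\kappa j}$ for $j\ge1$. We claim that

$$\sup_{\beta\in E}\left|\frac{\beta\,G_j(\beta-1)}{\alpha\,G_j(z_0)}-\frac{(\beta)_N}{(\alpha)_N}h_j^{\beta-\alpha}\right|\longrightarrow0.\tag{15}$$

If $\Re\beta\ge\alpha+r_1$, both terms are exponentially small, by (9). Otherwise $y=\beta-\alpha$ is real. If $j^{-2/3}\le y\le r_1$, both terms are $O(\exp(-cj^{1/3}))$, again by (9). If $0\le y\le j^{-2/3}$, then

$$\{B(z_0+y)/B(z_0)\}^j=h_j^y\exp\{O(jy^2)\}=h_j^y(1+o(1)),$$

and the other factors tend to one. This proves (15).

Integrate against $\mu$, and use (13) with $k=1$ and (14) with $h=h_j$. This gives $|\gamma_j|\ge cB(z_0)^j$. $\square$

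**PROOF OF THEOREM 4.1.** The functions in $\mathcal F(E)$ are uniformly bounded and uniformly Hölder of order $\min(\alpha,1)>1/2$.

*Step 1.* The parameters $(\theta,g,\mu_+,\mu_-)$ range over a compact set, if we use the $C^N$ topology for $g$ and the weak-star topology for the measures. Condition (2) is closed in these topologies. Hence the set of pairs $(\theta(f),f)$ is compact in $\mathbb R\times C[0,1]$. Since $f$ determines $\theta$, the map $f\mapsto\theta(f)$ is uniformly continuous for the $L^2$ norm.

Let $f_1,\dots,f_M$ be a net of mesh $\eta$. The least squares estimator satisfies

$$\frac1n\sum_i(\hat f-f)^2(i/n)\le\eta^2+\frac2n\max_{l,l'}\Big|\sum_i\mathcal E_i(f_l-f_{l'})(i/n)\Big|.$$

The last term tends to zero in probability. The left side differs from $\|\hat f-f\|_2^2$ by $o(1)$, uniformly. So, given $j_0$, we can choose $\eta$ such that $|\hat\theta_{j_0}-\theta|\le\Delta_{j_0}$ with probability tending to one, uniformly in $f$.

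*Step 2.* Choose $j_0$ so that, for $j>j_0$, we have $3\Delta_{j-1}\le h_0$ and (6) holds with its $o(\Delta_j)$ term at most $\Delta_j/8$ in absolute value.

Let $X_j$ be the set of points of $\Delta_j\mathbb Z$ within $3\Delta_{j-1}$ of $\theta$. It is not random, and its cardinality is bounded. For $\vartheta\in X_j$, the Cauchy–Schwarz inequality shows that $\hat D_j(\vartheta)$ has variance at most $\|\Psi_j\|_2^2/n$ and bias at most $C\|\Psi_j\|_2n^{-\min(\alpha,1)}$. By Chebyshev's inequality, the event

$$|\hat D_j(\vartheta)-D_j(\vartheta)|\le|\gamma_j|\Delta_j/8\quad\text{for all }\vartheta\in X_j,\ j_0<j\le J,$$

fails with probability at most

$$\frac Cn\sum_{j\le J}e^{2mj(1-t_1+t_0)}\le Cn^{t_0-t_1}\longrightarrow0.$$

On this event, $|\hat D_j(\vartheta)/\gamma_j-(\vartheta-\theta)|\le\Delta_j/4$ on $X_j$. Suppose that $|\hat\theta_{j-1}-\theta|\le\Delta_{j-1}$. Then all the candidates at stage $j$ lie in $X_j$, and one of them is within $\Delta_j/2$ of $\theta$. The minimizer is therefore within $\Delta_j$ of $\theta$. By induction, $|\theta_n^*-\theta|\le\Delta_J\le Cn^{-t_0/2}$. $\square$

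**PROOF OF THEOREM 4.2.** In both cases $t>1/a$, by Lemma A.1(ii) and Proposition 3.3(i). Put $\Delta=n^{-t/2}$. For $d\in\{0,\Delta\}$, let $\mathcal C_d$ be the convex set of functions

$$f_d(x)=\frac L2(x-\theta_--d)_+^\alpha+\Re\int(x-\theta_--d)_+^\beta\,\mu(d\beta)+g(x),$$

where $\mu$ is a finitely supported complex measure on $E$ of total variation at most $c_0$, and $\|g\|_s\le c_0$.

Since $(\alpha)_N\ge1$, the left side of (2) is at least $(L/2-Cc_0)h^{\alpha-N}$. Also $L/2\ge2K>2^{\alpha-N}K$. So for a small constant $c_0$ and large $n$, these functions belong to $\mathcal F(E)$ and have change point $\theta_-+d$.

We shall show that, for all large $n$, there are $f_0\in\mathcal C_0$ and $f_\Delta\in\mathcal C_\Delta$ with

$$\|f_0-f_\Delta\|_2\le n^{-1/2}.\tag{16}$$

By Hölder continuity, (16) implies

$$\sum_i(f_0-f_\Delta)^2(i/n)\le2+Cn^{1-2\min(\alpha,1)}\le C.$$

The two laws then have Kullback–Leibler divergence at most $C$. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $e^{-C}/4$ [Tsybakov (2009), Theorem 2.2]. This proves the theorem.

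*Separation.* Suppose that no pair satisfies (16), for infinitely many $n$, and work along this subsequence. The convex set $\mathcal C_0-\mathcal C_\Delta$ is at distance at least $n^{-1/2}$ from zero. So there is a real $\psi\in L^2[0,1]$ of norm one such that $\int\psi\,(f_0-f_\Delta)\ge n^{-1/2}$ for all pairs. Put

$$G_d(z)=\int_0^1\psi(x)(x-\theta_--d)_+^z\,dx,\qquad M=G_0(\alpha)-G_\Delta(\alpha).$$

Optimizing over the two measures and over $g$, we obtain

$$n^{-1/2}+c_0\max_E|G_0|+c_0\max_E|G_\Delta|+c_0\sup_{\|g\|_s\le1}\int\psi g\ \le\ \frac L2M.\tag{17}$$

Write $M=e^{-T}$. Since $M\le C\Delta^{\min(\alpha,1)}$, we have $T\to\infty$. Since $M\ge cn^{-1/2}$, we have

$$\Delta\le Ce^{-tT}.\tag{18}$$

The real and imaginary parts of $(x-\theta_-)_+^{s+iy}$ have Hölder norm at most $C(1+|y|)^{s+1}$. So (17) also gives $|G_0(s+iy)|\le CM(1+|y|)^{s+1}$.

*A subharmonic function.* By the Paley–Wiener theorem, $G_0$ belongs to the Hardy space $H^2$ of the half-plane $\Re z>-1/2$, and its boundary values have squared $L^2$ norm at most $2\pi$. Let $H$ be the Poisson integral of their squared modulus. Then

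$$\log|G_0|\le|G_0|^2\le H\le\frac{2}{\Re z+1/2}.$$

For a large constant $C_1$, the subharmonic function

$$u(z)=1+T^{-1}\big\{\log|G_0(z)e^{z^2}|-H(z)-C_1\big\}$$

is at most $1$ on $\Sigma$, and at most $0$ on $E$ and on the line $\Re z=s$. The Phragmén–Lindelöf principle gives $u\le\ell$ on $\Sigma$.

For $1\le k<a$, the set $E-k$ is a compact subset of $\Sigma$, and on it

$$cMe^{Tu}\le|G_0|\le CMe^{Tu}.\tag{19}$$

Finally, Lemma A.1(iii), (18) and the inequality $at>1$ give, uniformly in $\beta\in E$,

$$G_\Delta(\beta)-G_0(\beta)=\sum_{1\le k<a}\binom\beta k(-\Delta)^kG_0(\beta-k)+o(M).\tag{20}$$

*Case (i).* By (8) and Lemma A.1(ii),

$$u(\alpha-k)\le\omega_E(\alpha-k)\le k\,\omega_E(z_0),\qquad 1\le k<a.$$

Since $t>\omega_E(z_0)$, (18) and (19) show that the right side of (20) is $o(M)$ at $\beta=\alpha$. The left side equals $-M$, which is a contradiction.

*Case (ii).* The function $G_0$ is bounded by a constant on each $E-k$. Since $t>1/2$, the terms with $k\ge2$ in (20) are $O(\Delta^2)=o(M)$. By (17) and (20),

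$$\max_{E-1}|G_0|\le CM/\Delta,\qquad |G_0(z_0)|\ge cM/\Delta.$$

By (18) and (19), this implies

$$\max_{E-1}u\le u(z_0)+C/T,\qquad u(z_0)\ge t-C/T.$$

In particular $\ell(z_0)>1/2$, so Lemma 3.2 is available. Put $\eta=T^{-1/2}$. For large $n$ we have $\eta r/a>C/T$, so on $A$ the function $(1-\eta)u+\eta u_0$ does not exceed its value at $z_0$. Lemma 3.2 gives $p(E)\ge t-o(1)$, which is again a contradiction. $\square$

**PROOF OF THEOREMS 2.5 AND 2.6.** Theorem 2.6(i) follows from Proposition 3.3(i) and Theorem 4.1, because $1/(2a)=1/(2\alpha+1)$. Part (ii) was proved in Example 5.4.

If $\alpha\le3/2$, then $p(E)>1/a\ge1/2$, so (A) holds. Under (A), Proposition 3.3(ii) and Theorems 4.1 and 4.2(ii) show that the minimax exponent is $p(E)/2$.

Under (B), Proposition 3.3(iii) and (8) give $p(E)=\omega_E(z_0)$. Theorems 4.1 and 4.2(i) then give the same conclusion.

It remains to prove (4). Let $u$ satisfy (3); we may assume that $u\ge0$. Let $F$ be as in (4). It is a compact subset of $\{\Re z>z_0\}$, so $\mathbb P(\mathcal A_F)>0$. By (7) with $S=E\cup F$,

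$$u(z_0)\le\mathbb P(\mathcal L\cap\mathcal A_F)+u(z_0)\{1-\mathbb P(\mathcal A_F)\}.$$

Hence $p(E)\le\mathbb P(\mathcal L\mid\mathcal A_F)$. Under (B), equality holds for $F=\emptyset$.

Now assume (A), let $A$ be as in Lemma 3.2, and fix $t>p(E)$. Consider the family of subharmonic functions $u$ on $\Sigma$ with

$$0\le u\le\ell,\qquad u=0\ \text{ on }E\cap\Sigma,\qquad u\le t\ \text{ on }A.$$

By Lemma 3.2, each of them has $u(z_0)<t$. Let $U$ be the upper semicontinuous regularization of their supremum. It is subharmonic, and $F=A\cap\{U\ge t\}$ is compact.

Every point of $\Sigma\setminus(E\cup F)$ is the centre of a closed disc in $\Sigma\setminus E$ which either misses $A$ or lies in $\{U<t\}$. The family is stable under maxima and under Poisson modification within such a disc. By Perron's argument, the supremum is harmonic off $E\cup F$ and equals $U$ there. In particular $U(z_0)\le t$.

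The family contains $(z_0-\Re z)_+/(z_0+1/2)$, so $\ell-U$ tends to zero on $\partial\Sigma$. By (P3) and (7) with $S=E\cup F$,

$$t\ge U(z_0)\ge\mathbb P(\mathcal L\cap\mathcal A_F)+t\{1-\mathbb P(\mathcal A_F)\}.$$

Thus $\mathbb P(\mathcal L\mid\mathcal A_F)\le t$. Letting $t\downarrow p(E)$ proves (4). $\square$
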